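# A Short Proof of the Sampled Federated Learning Bound: The Centralized Learner as One More Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FedL) with device sampling trains on part of a network in order to approximate gradient descent on all of its data. The main theorem of Wang, Lee, Hosseinalipour, Morabito, Chiang and Brinton bounds the distance between these two processes. Its proof uses (i) a gradient recursion for the averaged model and (ii) a drift lemma from earlier work. We give a short, self-contained proof that treats the centralized learner as one more device, of weight zero. A single inequality then controls both the drift of the devices and the distance to centralized learning. The theorem needs a premise that its statement leaves implicit, since its literal reading fails for two devices. We prove the printed inequality from the recursion (i) alone. We also prove it without that recursion, provided the divergence bounds cover the earlier steps of the period, as (ii) presupposes. When those bounds are also uniform in the model parameters, the exponential factor can be replaced by a linear one.

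## I. Introduction

In FedL, devices take gradient steps on their own data, and a server averages their models every $\tau$ steps [1]. In a large wireless network $\mathcal N$, only a subset $\mathcal S$ of the devices can take part. The averaged model $\mathbf w_{\mathcal S}$ then departs from a centrally trained model $\mathbf v_k$ for two reasons: (i) the sampled gradient differs from the network gradient by an error $\zeta$, and (ii) the sampled devices disagree with each other by an amount $\delta_{\mathcal S}$.

Wang et al. [2, Theorem 1] quantify both effects. For convex $\beta$-smooth losses, step size $\eta\le 1/\beta$, and $(k-1)\tau<t\le k\tau$, their bound is

$$
\|\mathbf w_{\mathcal S}(t)-\mathbf v_k(t)\|\le\frac1\beta\sum_{y=(k-1)\tau+1}^{t}\Big(\delta_{\mathcal S}(y)\big(2^{y-1-(k-1)\tau}-1\big)+\|\zeta(\mathbf w_{\mathcal S}(y-1))\|\Big).\tag{1}
$$

Their proof measures every distance from $\mathbf v_k$. However, both $\zeta$ and $\delta_{\mathcal S}$ are defined by gradients at $\mathbf w_{\mathcal S}$. We therefore measure every distance from $\mathbf w_{\mathcal S}$. Seen from there, $\|\zeta\|$ is just the gradient divergence of one more device, and the two effects need only one analysis.

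### A. Related Work

The comparison sequence $\mathbf v_k$ comes from [3], which treats full participation and fixed datasets. That argument has two stages. Its Lemma 3 bounds the distance from each device to $\mathbf v_k$, using divergence bounds valid at all points and all times. A second recursion then bounds the distance from the average to $\mathbf v_k$. The proof in [2] imports the first stage and adapts the second, and the extended version [4] restates (1) unchanged. Lucchetti and Völp [5, Proposition 5.4] give a compact form of the two-stage argument, again for full participation. With sampling, that argument produces the error $\zeta$ at $\mathbf v_k$ instead of at $\mathbf w_{\mathcal S}$, so it does not give (1).

Our tools are standard. Nonexpansiveness of a gradient step follows from co-coercivity [6, Theorem 2.1.5], and we accumulate perturbations along nonexpansive steps as in the stability analysis of [7]. Viewing the average as a perturbed gradient iteration is usual for local SGD [8]. In that literature, polynomial drift bounds are known under uniform heterogeneity [9], and drift has been controlled through heterogeneity along the averaged trajectory [10]. Our contribution is to arrange these tools so that one inequality yields (1).

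### B. Motivating Toy Example

A small example shows how (1) must be read. Let $h_c(w)=\max\{-c,\min\{w,c\}\}$ for $w\in\mathbb R$. This is the derivative of a Huber loss, which is convex, Lipschitz and $1$-smooth. Take two devices, both sampled, each holding one datapoint, with gradients $h_3$ and $h_1$. Let $\eta=\beta=1$ and start from $w=3$.

| $t$ | $w_1(t)$ | $w_2(t)$ | $w_{\mathcal S}(t)$ | $v_1(t)$ |
|---|---|---|---|---|
| 0 | 3 | 3 | 3 | 3 |
| 1 | 0 | 2 | 1 | 1 |
| 2 | 0 | 1 | 1/2 | 0 |

Here $\zeta\equiv0$, and the two gradients agree at $w_{\mathcal S}(1)$ and at $w_{\mathcal S}(2)$. If $\delta_{\mathcal S}(y)$ need only bound the disagreement at the instant $y$, we may take $\delta_{\mathcal S}(1)=\delta_{\mathcal S}(2)=0$. Then (1) asserts $1/2\le0$.

Thus the literal reading of (1) is false. The proof in [2] excludes this example twice over. It starts from a recursion in which $\mathbf w_{\mathcal S}$ itself takes gradient steps, which here would give $w_{\mathcal S}(2)=0$. It also invokes [3, Lemma 3], whose divergence bounds must cover the earlier steps, which here forces $\delta_{\mathcal S}(2)\ge1$. We show that either premise is enough by itself.

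### C. Outline and Summary of Contributions

- We set up the model with time-varying datasets and aggregation weights (Sec. II).
- We prove (1), with its printed constants, from one inequality and a one-line induction (Theorem 1). The same proof gives a bound with no side condition for all $\eta\le2/\beta$ (Corollary 1).
- For uniform divergence bounds of the kind used in [3], we replace the exponential factor by a linear one (Proposition 1).
- We show that convexity, which the proof in [2] does not use, cannot be omitted (Sec. III-C).

## II. System and Learning Model

### A. Edge Device Model

Fix an aggregation period $k$ and shift the clock so that $(k-1)\tau$ becomes time $0$. Device $i\in\mathcal N=\{1,\dots,N\}$ holds a dataset $\mathcal D_i(t)$ of size $D_i(t)$, which may change arbitrarily with $t$, for instance through offloading. Write $F_i^t$ for its average loss on $\mathcal D_i(t)$.

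The sampled devices have weights $p_i(t)\ge0$ with $\sum_{i\in\mathcal S}p_i(t)=1$. The analysis in [2] corresponds to $p_i(t)\propto D_i(t)$. The network loss and the sampled loss are

$$
F_0^t=\frac{\sum_{i\in\mathcal N}D_i(t)F_i^t}{\sum_{i\in\mathcal N}D_i(t)},\qquad F_{\mathcal S}^t=\sum_{i\in\mathcal S}p_i(t)F_i^t .
$$

### B. Distributed Machine Learning Model

We call the centralized learner *device $0$* and write $\mathbf w_0=\mathbf v_k$. All devices $j\in\mathcal S\cup\{0\}$ start from the same point $\mathbf w_{\mathcal S}(0)$. For $t=1,\dots,\tau$ they follow the same rule:

$$
\mathbf w_j(t)=T_j^t\mathbf w_j(t-1),\qquad T_j^t\mathbf w\triangleq\mathbf w-\eta\nabla F_j^t(\mathbf w).\tag{2}
$$

The averaged model gives device $0$ no weight:

$$
\mathbf w_{\mathcal S}(t)=\sum_{i\in\mathcal S}p_i(t)\mathbf w_i(t).\tag{3}
$$

Values at $t=\tau$ are taken before resynchronization. The gradient step for the sampled loss is $T_{\mathcal S}^t\triangleq\sum_{i\in\mathcal S}p_i(t)T_i^t$.

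## III. Developing the Bound

### A. Definitions and Assumptions

**Definition 1** (Sampling error). The sampling error in step $t$ is

$$
\zeta(\mathbf w_{\mathcal S}(t-1))\triangleq\nabla F_{\mathcal S}^t(\mathbf w_{\mathcal S}(t-1))-\nabla F_0^t(\mathbf w_{\mathcal S}(t-1)).
$$

**Definition 2** (Gradient divergence). The divergence of device $j\in\mathcal S\cup\{0\}$ in step $t$ is

$$
g_j(t)\triangleq\big\|\nabla F_j^t(\mathbf w_{\mathcal S}(t-1))-\nabla F_{\mathcal S}^t(\mathbf w_{\mathcal S}(t-1))\big\|.
$$

For $i\in\mathcal S$, let $\delta_i(\cdot)\ge0$ satisfy $\delta_i(t-1)\ge g_i(t)$, and put $\delta_{\mathcal S}(t)\triangleq\sum_{i\in\mathcal S}p_i(t)\delta_i(t)$.

For $i\in\mathcal S$, $g_i$ is the quantity $\|\nabla F_i-\nabla F_0-\zeta\|$ of [2, Definition 2]. For device $0$, we have $g_0(t)=\|\zeta(\mathbf w_{\mathcal S}(t-1))\|$.

**Assumption 1.** Every $F_i^t$, $i\in\mathcal N$, is convex and has a $\beta$-Lipschitz gradient.

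The averages $F_0^t$ and $F_{\mathcal S}^t$ inherit both properties. We do not need the Lipschitz continuity of the losses assumed in [2].

We now state the two premises from Sec. I-B.

**(R) Recursion.** In place of (3), $\mathbf w_{\mathcal S}$ obeys the recursion that opens [2, Appendix A]:

$$
\mathbf w_{\mathcal S}(t)=\mathbf w_{\mathcal S}(t-1)-\eta\big(\nabla F_0^t(\mathbf w_{\mathcal S}(t-1))+\zeta(\mathbf w_{\mathcal S}(t-1))\big).
$$

Equivalently, $\mathbf w_{\mathcal S}(t)=T_{\mathcal S}^t\mathbf w_{\mathcal S}(t-1)$.

**(M) Memory.** The model $\mathbf w_{\mathcal S}$ is the true average (3), and $\delta_{\mathcal S}(y)$ covers the earlier steps of the period:

$$
\sum_{i\in\mathcal S}p_i(r)g_i(s)\le\delta_{\mathcal S}(y)\qquad\text{for }1\le s<r\le y\le\tau .
$$

If the weights are constant during the period, this inequality holds whenever each $\delta_i(y)$ also bounds the earlier $g_i(s)$, or whenever $\delta_{\mathcal S}$ is nondecreasing. In particular, it is automatic for fixed datasets and time-independent $\delta_i$, the setting of [3, Lemma 3]. With varying weights, it holds whenever the $\delta_i$ and $\delta_{\mathcal S}$ are nondecreasing.

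### B. Upper Bound on Convergence

**Theorem 1** (Distance from sampled FedL to centralized learning). *Let Assumption 1 hold and let $0<\eta\le1/\beta$. Under either (R) or (M), inequality (1) holds. That is, for $t=1,\dots,\tau$,*

$$
\|\mathbf w_{\mathcal S}(t)-\mathbf v_k(t)\|\le\frac1\beta\sum_{y=1}^{t}\Big(\delta_{\mathcal S}(y)\big(2^{y-1}-1\big)+\|\zeta(\mathbf w_{\mathcal S}(y-1))\|\Big).\tag{4}
$$

*Proof.* See Appendix A. ∎

Premise (M) restricts only the choice of the bounds $\delta_{\mathcal S}(y)$. Using the smallest values that it allows gives a statement about every run of the algorithm.

**Corollary 1** (Bound without a side condition). *Let Assumption 1 hold, let $0<\eta\le2/\beta$, and let $\mathbf w_{\mathcal S}$ be given by (3). Put $\delta^\star(1)=0$ and $\delta^\star(y)=\max_{1\le s<r\le y}\sum_{i\in\mathcal S}p_i(r)g_i(s)$ for $y\ge2$. Then, for $t=1,\dots,\tau$,*

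$$
\|\mathbf w_{\mathcal S}(t)-\mathbf v_k(t)\|\le\eta\sum_{y=1}^{t}\Big(\delta^\star(y)\big(2^{y-1}-1\big)+\|\zeta(\mathbf w_{\mathcal S}(y-1))\|\Big).
$$

*Proof.* Repeat Appendix A with $\delta^\star$ in place of $\delta_{\mathcal S}$, and omit the final replacement of $\eta$ by $1/\beta$. ∎

So far, divergence has been bounded only at the averaged iterates. If it is bounded at every point, as in [3], the exponential disappears. No monotonicity of $\delta_{\mathcal S}$ is then needed, however the weights vary.

**Proposition 1** (Linear factor under uniform divergence bounds). *Let Assumption 1 hold, let $0<\eta\le1/\beta$, and let $\mathbf w_{\mathcal S}$ be given by (3). Suppose that $\|\nabla F_i^s(\mathbf w)-\nabla F_{\mathcal S}^s(\mathbf w)\|\le\delta_i(y)$ for all $\mathbf w$, all $i\in\mathcal S$ and all $1\le s<y\le\tau$. Then, for $t=1,\dots,\tau$,*

$$
\|\mathbf w_{\mathcal S}(t)-\mathbf v_k(t)\|\le\eta\sum_{y=1}^{t}\Big((y-1)\,\delta_{\mathcal S}(y)+\|\zeta(\mathbf w_{\mathcal S}(y-1))\|\Big).\tag{5}
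$$

*Since $y-1\le2^{y-1}-1$, this implies (4).*

*Proof.* See Appendix B. ∎

### C. Discussion of the Hypotheses

**Convexity.** The argument in [2, Appendix A] uses smoothness but not convexity, and no such argument can prove (4). Take $\eta=\beta=1$, one sampled device with gradient $-h_1(w)-1$, and one unsampled device of equal size with gradient $-h_1(w)+1$. Both losses are Lipschitz and $1$-smooth. Both (R) and (M) hold, with $\delta_{\mathcal S}\equiv0$ and $|\zeta|\equiv1$. Starting from $0$, we get $v_k\equiv0$ and $w_{\mathcal S}(2)=3$, while the right side of (4) equals $2$.

**Timing of the data.** Definition 1 evaluates $\zeta(\mathbf w_{\mathcal S}(t-1))$ on the data used in step $t$. This matters only if the data change, and for the true average it is then necessary. Take linear losses, a sampled device with one datapoint of slope $0$, and an unsampled device with two datapoints of slopes $\pm1$. The sampling error on these data is zero. If a copy of the point of slope $1$ is offloaded for step $1$, the distance after that step is $\eta(1/2-1/4)>0$.

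**Weights.** In [2], the server weights devices by cumulative data counts, while $\zeta$, $\delta_{\mathcal S}$ and the proof use current counts. These agree when the data shares are constant during the period. Our results allow either choice, used consistently. If the server uses weights $q_i(t)$ while $\zeta$ and $g_i$ are defined through $p_i(t)$, apply Corollary 1 with the weights $q_i(t)$. By the triangle inequality, this increases each $g_j(t)$, including $g_0(t)$, by at most $\|\sum_{i\in\mathcal S}(q_i(t)-p_i(t))\nabla F_i^t(\mathbf w_{\mathcal S}(t-1))\|$.

Under (R), neither the timing nor the weights matter, as noted at the end of Appendix A.

## IV. Conclusion and Future Work

Measured from the averaged model, the centralized learner obeys the same inequality as every sampled device. Averaging that inequality over the devices bounds the error caused by local updates, and reading it at the centralized learner gives the main theorem of [2]. We have not revisited the loss bound or the offloading objective that [2] derives from the theorem. It would be useful to learn whether the linear factor in (5) leads to different offloading decisions.

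## Appendix A: Proof of Theorem 1

We use one textbook fact, and include its standard proof for completeness.

**Lemma 1.** *If $F$ is convex with a $\beta$-Lipschitz gradient and $0<\eta\le2/\beta$, then $\mathbf w\mapsto\mathbf w-\eta\nabla F(\mathbf w)$ is $1$-Lipschitz.*

*Proof.* Let $\mathbf a=\mathbf x-\mathbf x'$ and $\mathbf e=\nabla F(\mathbf x)-\nabla F(\mathbf x')$. Bound $F(\mathbf x-\mathbf e/\beta)$ from below by convexity at $\mathbf x'$ and from above by smoothness at $\mathbf x$:

$$
F(\mathbf x')+\langle\nabla F(\mathbf x'),\mathbf a-\mathbf e/\beta\rangle\le F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf e/\beta\rangle+\|\mathbf e\|^2/(2\beta).
$$

Adding the same inequality with $\mathbf x$ and $\mathbf x'$ exchanged gives $\|\mathbf e\|^2\le\beta\langle\mathbf a,\mathbf e\rangle$. Hence $\|\mathbf a-\eta\mathbf e\|^2\le\|\mathbf a\|^2-\eta(2/\beta-\eta)\|\mathbf e\|^2\le\|\mathbf a\|^2$. ∎

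*Proof of Theorem 1.* Let $b(t)=\|T_{\mathcal S}^t\mathbf w_{\mathcal S}(t-1)-\mathbf w_{\mathcal S}(t)\|$. For any $j\in\mathcal S\cup\{0\}$, writing $\mathbf w=\mathbf w_{\mathcal S}(t-1)$,

$$
\mathbf w_j(t)-\mathbf w_{\mathcal S}(t)=\big[T_j^t\mathbf w_j(t-1)-T_j^t\mathbf w\big]+\big[T_j^t\mathbf w-T_{\mathcal S}^t\mathbf w\big]+\big[T_{\mathcal S}^t\mathbf w-\mathbf w_{\mathcal S}(t)\big].
$$

By Lemma 1, the first bracket has norm at most $\|\mathbf w_j(t-1)-\mathbf w_{\mathcal S}(t-1)\|$. The other two have norms $\eta g_j(t)$ and $b(t)$. Since all models agree at time $0$,

$$
\boxed{\;\|\mathbf w_j(t)-\mathbf w_{\mathcal S}(t)\|\le\sum_{s=1}^{t}\big(\eta g_j(s)+b(s)\big).\;}\tag{6}
$$

We claim that $b(y)\le\eta\delta_{\mathcal S}(y)(2^{y-1}-1)$. Under (R) this is clear, because $b\equiv0$. Under (M), fix $y$. For $1\le r\le y$, Lemma 1 and then (6), averaged over $\mathcal S$, give

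$$
\begin{aligned}
b(r)&=\Big\|\sum_{i\in\mathcal S}p_i(r)\big[T_i^r\mathbf w_{\mathcal S}(r-1)-T_i^r\mathbf w_i(r-1)\big]\Big\|\\
&\le\sum_{i\in\mathcal S}p_i(r)\|\mathbf w_i(r-1)-\mathbf w_{\mathcal S}(r-1)\|\le\sum_{s=1}^{r-1}\big(\eta\delta_{\mathcal S}(y)+b(s)\big).
\end{aligned}
$$

So $b(1)=0$, and by induction on $r$ we have $b(r)\le\eta\delta_{\mathcal S}(y)\sum_{s=1}^{r-1}2^{s-1}=\eta\delta_{\mathcal S}(y)(2^{r-1}-1)$. Taking $r=y$ proves the claim.

Now take $j=0$ in (6), insert the claim, and use $\eta\le1/\beta$. This is (4). ∎

Under (R), the argument reduces to

$$
\|\mathbf w_{\mathcal S}(t)-\mathbf v_k(t)\|\le\|\mathbf w_{\mathcal S}(t-1)-\mathbf v_k(t-1)\|+\eta\|\zeta(\mathbf w_{\mathcal S}(t-1))\|.
$$

This follows from Lemma 1 for whatever vectors $\zeta$ appear in the recursion. That case therefore does not depend on the data or weights used to define them.

## Appendix B: Proof of Proposition 1

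Let $\mathbf z$ be gradient descent on the sampled loss: $\mathbf z(0)=\mathbf w_{\mathcal S}(0)$ and $\mathbf z(t)=T_{\mathcal S}^t\mathbf z(t-1)$. Put $c(t)=\|\mathbf w_{\mathcal S}(t)-\mathbf z(t)\|$.

For $i\in\mathcal S$ and $1\le s<y$, add and subtract $T_i^s\mathbf z(s-1)$. Lemma 1 and the hypothesis give

$$
\|\mathbf w_i(s)-\mathbf z(s)\|\le\|\mathbf w_i(s-1)-\mathbf z(s-1)\|+\eta\delta_i(y).
$$

Thus $\|\mathbf w_i(y-1)-\mathbf z(y-1)\|\le\eta(y-1)\delta_i(y)$. Applying Lemma 1 again,

$$
c(y)=\Big\|\sum_{i\in\mathcal S}p_i(y)\big[T_i^y\mathbf w_i(y-1)-T_i^y\mathbf z(y-1)\big]\Big\|\le\eta(y-1)\delta_{\mathcal S}(y).\tag{7}
$$

Next, since $2\eta\le2/\beta$, Lemma 1 shows that the map

$$
T_{\mathcal S}^y-T_0^y=\tfrac12\big(I-2\eta\nabla F_{\mathcal S}^y\big)-\tfrac12\big(I-2\eta\nabla F_0^y\big)
$$

is $1$-Lipschitz. Its value at $\mathbf w_{\mathcal S}(y-1)$ has norm $\eta g_0(y)$, so its value at $\mathbf z(y-1)$ has norm at most $\eta g_0(y)+c(y-1)$. Adding and subtracting $T_0^y\mathbf z(y-1)$, we obtain

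$$
\|\mathbf z(y)-\mathbf v_k(y)\|\le\|\mathbf z(y-1)-\mathbf v_k(y-1)\|+\eta g_0(y)+c(y-1).
$$

Sum over $y=1,\dots,t$, add $c(t)$, and use $c(0)=0$:

$$
\|\mathbf w_{\mathcal S}(t)-\mathbf v_k(t)\|\le\sum_{y=1}^t\big(\eta g_0(y)+c(y)\big).
$$

Substituting (7) gives (5). ∎
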